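# Bilinear Bandits with Regret $d\sqrt{rT}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear bandit, the learner pulls one arm from each of two sets in $\mathbb R^d$, and the mean reward is an unknown bilinear form of rank $r$. For general arm sets, the best published upper bound on the regret is $\tilde O(d^{3/2}\sqrt T)$ and the best published lower bound is $\Omega(d\sqrt T)$. Neither depends on the rank. We show that the minimax regret is $\tilde\Theta(d\sqrt{rT})$ for every $r\le d/2$, provided the reward table is well conditioned and $T$ exceeds a polynomial in $d$. The arm sets are arbitrary, and for any arm sets a random rank-$r$ matrix is well conditioned. Our algorithm first finds anchor arms and then uses them to debias an elimination procedure. Two further results need no conditioning. First, all mean rewards can be estimated to accuracy $\epsilon$ from $\tilde O(d^{5/2}\sqrt r/\epsilon^2)$ pulls, which beats the standard $d^3/\epsilon^2$ whenever $r\ll d$. Second, the regret $\tilde O(d^{3/2}\sqrt T)$ is optimal when the rank is unrestricted.

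## 1 Introduction

A laboratory that screens drug–protein pairs has a feature vector for each drug and each protein, but does not know how the features interact. If a few latent factors drive the interaction, the cost of finding good pairs should reflect the number of factors.

Jun et al. (2019) formalized this as the bilinear bandit. In round $t$ the learner chooses $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and $z_t\in\mathcal Z\subset\mathbb R^{d_2}$ and observes
$$y_t=x_t^\top\Theta^*z_t+\eta_t ,$$
where $\Theta^*$ has rank $r$. Performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x,z}x^\top\Theta^*z-x_t^\top\Theta^*z_t\Big).$$

Let $d=\max\{d_1,d_2\}$. Treating the problem as a linear bandit gives regret $\tilde O(d^2\sqrt T)$. The algorithm ESTR of Jun et al. achieves $\tilde O(d^{3/2}\sqrt{rT})$ for well-conditioned problems and long horizons, and they conjectured that this is optimal. Jang et al. (2021) refuted the conjecture with the bound $\tilde O(d^{3/2}\sqrt T)$. That bound holds at every rank, so it shows no benefit from low rank. Regret linear in $d$ was obtained for Euclidean balls (Lattimore and Hao, 2021; Huang et al., 2021).

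This leaves the question that motivated the model: on general arm sets, how much does low rank help? We prove three results.

- **Upper bound (Theorem 3).** Our algorithm, *Find Anchors, Then Eliminate* (FATE), has regret $\tilde O(d\sqrt{(r+\kappa)T})$ plus a term independent of $T$. Here $\kappa$ is a condition number of the reward table, and it is typically $O(r)$.
- **Lower bound (Theorem 4).** Every algorithm has regret $\Omega(d\sqrt{rT})$ on some problem with $\kappa=O(\sqrt r)$.
- **Estimation (Theorem 2).** With no conditioning assumption, $\tilde O(d^{5/2}\sqrt r/\epsilon^2)$ pulls suffice to estimate every mean reward within $\epsilon$.

The first two results determine the minimax rate in $d$, $r$ and $T$ when $\kappa=O(r)$. That rate is smaller than the conjectured one by a factor $\sqrt d$. It is also smaller, by a factor $\sqrt r$, than the rate of a linear bandit with $dr$ parameters. We do not determine the rate when $\kappa\gg r$, nor the best possible additive term.

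Section 2 defines $\kappa$ and outlines FATE. Sections 3 and 4 treat its two stages, and Section 5 gives the lower bound. Sections 6 and 7 discuss related work and open questions. All proofs are in the supplementary material.

> **Input:** horizon $T$, rank $r$, failure probability $\delta$.
>
> **Stage 1** (Section 3)
> - Estimate all mean rewards with increasing accuracy, until the estimate is visibly of rank $r$.
> - Choose anchor distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Z$.
>
> **Stage 2** (Section 4). In each phase:
> - Use the anchors to estimate the two factors of $\Theta^*$.
> - Pull surviving pairs from a design adapted to these factors.
> - Use the anchors again to estimate the part of each reward that the design misses.
> - Add the two estimates and eliminate poor pairs.
>
> **Figure 1.** Outline of FATE.

## 2 Preliminaries

The arm sets are compact and span their spaces, and $d\ge2$. The noise is conditionally $1$-sub-Gaussian. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_r$ for the $r$-th singular value. Set
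$$\|M\|_\infty=\max_{x\in\mathcal X,\,z\in\mathcal Z}|x^\top Mz| .$$
We assume $B:=\|\Theta^*\|_\infty\le1$. The rank is known, as in Jun et al. (2019), but no spectral bound is.

The letters $C,c$ denote positive absolute constants. A random vector or matrix $g$ is *$\sigma$-sub-Gaussian* if $\mathbb E\exp\langle w,g\rangle\le\exp(\sigma^2\langle w,w\rangle/2)$ for all $w$, conditionally on everything before it is measured. For a distribution $\mu$, let $\Sigma_\mu=\mathbb E_\mu xx^\top$.

**The condition number.** Define
$$\gamma(M)=\max_{\mu,\nu}\ \sigma_r\big(\Sigma_\mu^{1/2}M\Sigma_\nu^{1/2}\big),\qquad \gamma=\gamma(\Theta^*),\qquad\kappa=B/\gamma,$$
where $\mu$ and $\nu$ range over distributions on $\mathcal X$ and $\mathcal Z$. Thus $\gamma$ is the $r$-th singular value of the reward table under the best weighting of its rows and columns. It does not depend on coordinates. We have
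$$\|\Sigma_\mu^{1/2}M\Sigma_\nu^{1/2}\|_F^2=\mathbb E_{\mu\otimes\nu}(x^\top Mz)^2\le\|M\|_\infty^2, \tag{1}$$
so $\kappa\ge\sqrt r$. Three examples follow from the definition.

- If $r=1$, point masses give $\kappa=1$ for all arm sets.
- On unit balls, uniform weights on the singular vectors give $\kappa\le r\,\sigma_1(\Theta^*)/\sigma_r(\Theta^*)$.
- If the arms have norm at most one, and the rows of $X$ and $Z$ are bases of arms, then $\kappa\le d\|X^{-1}\|\|Z^{-1}\|\sigma_1(\Theta^*)/\sigma_r(\Theta^*)$. Up to logarithms, our leading term is therefore never worse than that of ESTR.

**Theorem 1** (informal version of Corollary 1). *Over arbitrary arm sets and problems with $\kappa=O(r)$, the long-horizon minimax regret is $\tilde\Theta(d\sqrt{rT})$.*

The rate arises as follows. Pairing arms with a near-optimal $\mu$ or $\nu$ for $m$ rounds costs regret $O(Bm)$. It leaves a linear model in $O(dr)$ unknowns, up to a second-order error of size $d^2/(m\gamma)$. There are effectively $e^{\tilde O(d)}$ pairs, so one hopes for regret
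$$Bm+\frac{Td^2}{m\gamma}+\sqrt{dr\cdot d\cdot T}.$$
The best $m$ gives $d\sqrt{(r+\kappa)T}$. The difficulty is that regression can amplify the second-order error. Stage 2 prevents this.

**Designs.** A *short design* in $\mathbb R^k$ is the uniform distribution on a list of $O(k)$ points. Every finitely supported $\pi$ can be *shortened*: its support carries a short design $\pi'$ with $\Sigma_{\pi'}\succeq\Sigma_\pi/4$ (Appendix A). Shorten the G-optimal designs of Kiefer and Wolfowitz (1960) to get $\mu_0$ and $\nu_0$. After a change of coordinates,
$$\Sigma_{\mu_0}=\frac{I}{4d},\qquad\Sigma_{\nu_0}=\frac{I}{4d},\qquad |x|,|z|\le1\ \text{ for all arms}. \tag{2}$$
We use these coordinates throughout. By (1), $\|\Theta^*\|_F\le4d$.

**Proposition 1.** *Let $d_1=d_2=d$ and fix any arm sets. Let $\Theta^*$ be a multiple of $W_1W_2^\top$, where $W_1,W_2$ are independent standard Gaussian $d\times r$ matrices. If $s:=\sqrt r+\sqrt{2u}\le\sqrt d/2$, then $\kappa\le144s^2$ with probability at least $1-6e^{-u}$.*

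Let $\|\cdot\|_{\mathcal X}$ be the norm whose unit ball is $\mathrm{conv}(\pm\mathcal X)$, and define $\|\cdot\|_{\mathcal Z}$ likewise.

**Lemma 1.**
*(a) For short designs $\mu,\nu$, one can observe $\Sigma_\mu^{1/2}\Theta^*\Sigma_\nu^{1/2}$ with $n^{-1/2}$-sub-Gaussian error using $n+O(d^2)$ pulls.*

*(b) One can observe $\Theta^*w$ with $1$-sub-Gaussian error using $4d\|w\|_{\mathcal Z}^2+O(d^2)$ pulls. If $w=az$ for an arm $z$, then $4da^2+O(d)$ pulls suffice. The same holds for $\Theta^{*\top}$.*

## 3 Stage 1: Uniform estimation and anchors

The first stage rests on the following result, which makes no assumption on $\kappa$.

**Theorem 2.** *Let $\mathrm{rank}(\Theta^*)\le r$ and $\epsilon,\delta\in(0,1)$. There is a procedure that uses $\tilde O(d^{5/2}\sqrt r/\epsilon^2)$ pulls and returns $\hat\Theta$ with $\|\hat\Theta-\Theta^*\|_\infty\le\epsilon$, with probability at least $1-\delta$.*

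In particular, the simple regret after $n$ pulls is $\tilde O(d^{5/4}r^{1/4}/\sqrt n)$. In this section $\tilde O$ hides powers of $\log(d/\epsilon\delta)$, and
$$\tau=\sqrt{dr}.$$

The proof starts from a geometric dichotomy. In some directions an arm set has few distinguishable elements. In the others, its convex hull is large enough to play Gaussian vectors efficiently.

**Lemma 2.** *There are a matrix $0\prec G\preceq I$ and a partition of $\mathcal X$ into at most $e^\tau$ cells with two properties. First, $|G^{-1}(x-x')|\le3$ within each cell. Second, $\mathbb E\|Gg\|_{\mathcal X}\le Cd\log d/\sqrt\tau$ for a standard Gaussian vector $g$.*

On the second kind of direction we run a noisy power method. Its iterates may become too expensive to play, so we project them onto a playable set. The part removed by the projection turns out to be correlated with the range of the unknown matrix. Collecting these parts yields a finer partition.

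**Lemma 3.** *With $\tilde O(d^2\tau/\epsilon^2)$ pulls, one can partition each arm set into $e^{\tilde O(\tau)}$ cells so that the following holds with probability at least $1-\delta/3$. Whenever $x,x'$ share a cell and $z,z'$ share a cell,*
$$|(x-x')^\top\Theta^*(z-z')|\le33\epsilon .$$

It remains to learn the rows and columns of the reward table at one representative of each cell.

**Lemma 4.** *Let $\mathcal N\subset\mathcal X$ satisfy $\log|\mathcal N|=\tilde O(\tau)$. With $\tilde O(d^2\tau/\epsilon^2)$ pulls, one can estimate $\Theta^{*\top}x$ within Euclidean distance $C\epsilon$ for all $x\in\mathcal N$, with probability at least $1-\delta/3$.*

**Choosing the anchors.** For $k=1,2,\dots$, run Theorem 2 with $\epsilon=2^{-k}$ and failure probability $2^{-k-1}\delta$. Stop once $\gamma(\hat\Theta)\ge8\epsilon$. Let $\mu,\nu$ be shortenings of the maximizers in $\gamma(\hat\Theta)$. Let $P_r\hat KQ_r^\top$ be the rank-$r$ truncated SVD of $\Sigma_\mu^{1/2}\hat\Theta\Sigma_\nu^{1/2}$. Put $\hat\gamma=\sigma_r(\hat K)$ and $\hat B=\|\hat\Theta\|_\infty+\epsilon$. Define the unknown matrices
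$$U=\Theta^*\Sigma_\nu^{1/2}Q_r,\qquad V=\Theta^{*\top}\Sigma_\mu^{1/2}P_r,\qquad K=P_r^\top\Sigma_\mu^{1/2}\Theta^*\Sigma_\nu^{1/2}Q_r .$$

**Lemma 5.** *With probability at least $1-\delta/2$, stage 1 ends after $\tilde O(d^{5/2}\sqrt r/\gamma^2)$ pulls, and*
$$\hat\gamma\ge\gamma/5,\qquad B\le\hat B\le2B,\qquad\Theta^*=UK^{-1}V^\top,\qquad\|\hat K^{-1}-K^{-1}\|_F\le1/\hat\gamma .$$

## 4 Stage 2: Debiased elimination

The factors $U$ and $V$ are linear functions of $\Theta^*$, so they can be measured without bias. Apply Lemma 1(a) with $n=m$, first to $(\mu_0,\nu)$ and then to $(\mu,\nu_0)$. By (2), this gives $U$ and then $V$ with $\sqrt{4d/m}$-sub-Gaussian errors. We call this an *anchor survey of size $m$*.

**A design for a subspace.** Identify the pair $(x,z)$ with the matrix $A=xz^\top$, so that $\|A\|_F\le1$.

**Lemma 6.** *Let $\mathcal A$ be a finite set of such matrices, and let $\mathcal T$ be a subspace of dimension at most $k$. There are a short design $\pi$ on $\mathcal A$ and, for each $A\in\mathcal A$, a function $c_A$ and a matrix $R_A\perp\mathcal T$ such that*
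$$A=\mathbb E_{A'\sim\pi}[c_A(A')A']+R_A,\qquad\mathbb E_\pi c_A^2\le8k,\qquad\|R_A\|_F\le3 .$$

**One phase.** Let $\mathcal A_1$ be the product of $(8dT)^{-1}$-nets of the two arm sets. Set
$$L=d\log(dT/\delta),\qquad \Gamma=C_0\,dL\,(r+\hat B/\hat\gamma),\qquad \epsilon_\ell=2^{-\ell}\hat B,\qquad n_\ell=\frac{\Gamma}{\epsilon_\ell^2},\qquad m_\ell=\frac{\Gamma}{\hat B\epsilon_\ell},$$
where $C_0$ is a large constant. Phase $\ell=1,2,\dots$ has four steps.

1. Run an anchor survey of size $m_\ell$ to get $\hat U,\hat V$. Let $\mathcal T$ be the space of all matrices $\hat UM_1^\top+M_2\hat V^\top$.
2. Apply Lemma 6 to $\mathcal A_\ell$ and $\mathcal T$ with $k=2dr$. If the list of $\pi$ has length $p$, pull each entry $\lceil n_\ell/p\rceil$ times. Let $\bar y$ denote the average rewards.
3. Run a fresh anchor survey of size $m_\ell$ to get $\tilde U,\tilde V$. Set
$$\hat f(A)=\mathbb E_\pi[c_A\bar y]+\langle R_A,\tilde U\hat K^{-1}\tilde V^\top\rangle .$$
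4. Let $\mathcal A_{\ell+1}$ consist of the $A\in\mathcal A_\ell$ with $\hat f(A)\ge\max_{\mathcal A_\ell}\hat f-2\epsilon_\ell$.

Since $R_A\perp\mathcal T$, the error of the second summand in step 3 is of second order. Since the survey is fresh, its noise cannot align with $R_A$.

**Lemma 7.** *Given the conclusions of Lemma 5, with probability at least $1-\delta/2$, every phase $\ell$ and every $A\in\mathcal A_\ell$ satisfy*
$$|\hat f(A)-\langle A,\Theta^*\rangle|\le C\sqrt{\frac{drL}{n_\ell}}+\frac{CdL}{m_\ell\hat\gamma}\le\epsilon_\ell .$$

**Overall regret.** Summing over the phases gives the main upper bound.

**Theorem 3.** *For all arm sets and every $\Theta^*$ of rank $r$, with probability at least $1-\delta$, FATE satisfies*
$$\mathrm{Regret}_T\le C\,d\sqrt{(r+\kappa)\,T\log(dT/\delta)}+\tilde O\big(d^{5/2}\sqrt r\,B/\gamma^2\big).$$
*The last term hides powers of $\log(d/\gamma\delta)$ and does not depend on $T$.*

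## 5 Lower bound

A rank-$r$ problem can contain $r$ unrelated linear bandits, each of dimension about $d$. This alone does not force a factor $\sqrt r$, because a learner might find the best of them without solving the others. We prevent this by making the good bandit indistinguishable from the bad ones until it is nearly solved.

**Theorem 4.** *Let $d$ be large enough and $1\le r\le d/2$. There are finite arm sets $\mathcal X\subset\mathbb R^r$ and $\mathcal Z\subset\mathbb R^d$ with the following property. For every $T\ge d^2r$ and every algorithm, some $\Theta^*$ of rank $r$ with $B\le1$ and $\gamma\ge1/(6\sqrt r)$ gives*
$$\mathrm{Regret}_T\ge c\,d\sqrt{rT}$$
*with probability at least $0.9$ under standard Gaussian noise.*

One can add left arms of zero reward to reach any $d_1\in[r,d]$. Taking $r=\min\{d_1,\lfloor d_2/2\rfloor\}$ with $d_1\le d_2$ then shows that the bound $\tilde O(\sqrt{d_1d_2(d_1+d_2)T})$ of Jang et al. (2021) is optimal, up to logarithms, when the rank is unrestricted.

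**Corollary 1.** *Fix a constant $a\ge6$. Let $d$ be large enough, $r\le d/2$ and $T\ge d^3r^4$. Consider rank-$r$ problems with $B\le1$ and $\gamma\ge1/(ar)$. Their minimax expected regret, maximized over arm sets, is $\tilde\Theta(d\sqrt{rT})$.*

## 6 Related work

Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024) extend ESTR to actions that are general matrices. The $\Omega(dr\sqrt T)$ lower bound of Lu et al. uses actions of high rank, and Theorem 3 shows that it fails in our setting. Jedra et al. (2024) treat low-rank reward tables without features. The bounds of Lattimore and Hao (2021) and Huang et al. (2021) rely on the geometry of the ball. The observation that there are effectively only $e^{\tilde O(d)}$ pairs is due to Jang et al. (2021).

Our algorithm borrows several ideas. The identity $\Theta^*=UK^{-1}V^\top$ is a skeleton decomposition. Anchor rows and columns were used in reinforcement learning by Shah et al. (2020) and Sam et al. (2023), and $\kappa$ is a weighted form of the anchor parameter of Sam et al. The regularizer behind Lemma 6 descends from Valko et al. (2014) and from LowOFUL of Jun et al. (2019). The fresh survey is sample splitting, as in debiased estimation (Chernozhukov et al., 2018). The elimination scheme is standard (Lattimore and Szepesvári, 2020). Lemma 3 builds on the noisy power method (Hardt and Price, 2014; Huang et al., 2021). The projection and deflation steps are what make it work on arbitrary arm sets.

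The work closest to Theorem 4 concerns estimating the optimal value of a linear bandit. Maiti et al. (2026) show that this is cheap on a ball, so a union of balls can be screened quickly. Meisami (2026) shows by moment matching that on the cube it is nearly as hard as finding a good arm. We use a random code and a soft-covering argument in the style of Han and Verdú (1993). A VC bound makes the argument uniform over adaptive learners, and no logarithm is lost.

## 7 Conclusion

For well-conditioned bilinear bandits on arbitrary arm sets, the minimax regret is $\tilde\Theta(d\sqrt{rT})$. Our results leave three matters unsettled. The first is the right dependence on $\kappa$ when $\kappa\gg r$. The second is whether the factor $\sqrt r$ in Theorem 2 is needed at intermediate ranks. The third is computation: FATE works with exponentially large nets, and we make no claim about its running time.

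# Supplementary Material

## A Tools and proof of Lemma 1

Below, $g$ is a standard Gaussian vector. Facts (F1)–(F4) are in Vershynin (2018). Fact (F5) is due to Figiel, Tomczak-Jaegermann and Pisier; see Pisier (1989, Chapters 2–3).

- **(F1)** With probability at least $1-e^{-u}$, a $\sigma$-sub-Gaussian $a\times b$ matrix has operator norm at most $C\sigma\sqrt{a+b+u}$.
- **(F2)** (Talagrand) Let $\xi$ be $\sigma$-sub-Gaussian and $u\ge1$. For any norm, $\|\xi\|\le C\sigma\sqrt u\,\mathbb E\|g\|$ with probability at least $1-e^{-u}$.
- **(F3)** (Sudakov) A set $\mathcal K$ is covered by $\exp\big(C(\mathbb E\sup_{x\in \mathcal K}\langle x,g\rangle)^2\big)$ balls of radius $1/2$.
- **(F4)** On a class of sets of VC dimension $v$, the empirical measure of $N$ independent samples has expected uniform error at most $C\sqrt{v/N}$.
- **(F5)** For every symmetric convex body $\mathcal K\subset\mathbb R^n$ there is $S\succ0$ with
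$$\mathbb E\|Sg\|_{\mathcal K}\cdot\mathbb E\sup_{x\in \mathcal K}\langle S^{-1}x,g\rangle\le Cn\log(2n).$$
- **(F6)** (Batson et al., 2012) For finitely many $v_i\in\mathbb R^k$ there are weights $w_i\ge0$, only $O(k)$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum w_iv_iv_i^\top\preceq2\sum v_iv_i^\top$.

**Shortening.** Apply (F6) to the vectors $\sqrt{\pi(a)}\,(a,1)$. The last coordinate shows that the reweighted measure has mass at most $2$. Normalizing it gives a distribution $w$ on $n=O(k)$ points with $\Sigma_w\succeq\Sigma_\pi/2$. List each point $\lceil nw(a)\rceil$ times. The list has length at most $2n$, so its uniform distribution dominates $w/2$.

**Proof of Lemma 1.** (a) Let the lists have lengths $p$ and $q$. Let the rows of $X$ and $Z$ be the listed arms divided by $\sqrt p$ and $\sqrt q$. Pull each pair $\lceil n/pq\rceil$ times. The table of averages, divided by $\sqrt{pq}$, equals $X\Theta^*Z^\top$ plus $n^{-1/2}$-sub-Gaussian noise. Polar decomposition gives contractions $O,O'$ with $OX=\Sigma_\mu^{1/2}$ and $O'Z=\Sigma_\nu^{1/2}$. Multiply the table by $O$ on the left and $O'^\top$ on the right.

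(b) In the same way, pairing one arm $z$ with $\mu_0$ gives $\Theta^*z$ with $\sqrt{4d/n}$-sub-Gaussian error from $n+O(d)$ pulls. This covers $w=az$. In general, Carathéodory's theorem gives $w=\sum_{j\le d+1}a_jz_j$ with $\sum|a_j|\le\|w\|_{\mathcal Z}$. Use $n_j=4d|a_j|\|w\|_{\mathcal Z}$ for $z_j$. The combined variance proxy is $\sum4da_j^2/n_j\le1$. ∎

## B Proof of Proposition 1

Write $W=W_1$, $w=\mathbb E\max_x|\langle x,g\rangle|$ and $\rho_1=\max_x|W^\top x|$. By the inequalities of Gordon (1985) and Gaussian concentration, with probability at least $1-3e^{-u}$,
$$w-s\le\max_x|x^\top Wa|\le w+s\ \text{ for all unit }a,\qquad\sigma_r(W)\ge\sqrt d-s\ge\sqrt d/2 .$$

If $w\le2s$, then $\rho_1\le3s$ and $W^\top\Sigma_{\mu_0}W\succeq I/16$.

If $w>2s$, then $\mathrm{conv}(\pm W^\top\mathcal X)$ contains the ball of radius $w/2\ge\rho_1/3$. Write each $\rho_1e_i/3$ as a convex combination of points $\pm W^\top x$, and let $\mu$ be the average of the $r$ mixing distributions. Jensen's inequality gives $W^\top\Sigma_\mu W\succeq\rho_1^2I/(9r)$.

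In both cases some $\mu$ has $\sigma_r(\Sigma_\mu^{1/2}W)\ge\rho_1/(12s)$. The same holds for $W_2$, with $\rho_2$ defined analogously. Hence $\gamma(W_1W_2^\top)\ge\rho_1\rho_2/(144s^2)$, while $\|W_1W_2^\top\|_\infty\le\rho_1\rho_2$. ∎

## C Proof of Theorem 2

Let $\iota=\lceil C_1\log(d/\epsilon\delta)\rceil$ for a large constant $C_1$. We say "with high probability" when the failure probability is at most $\mathrm{poly}(d,\iota)e^{-\iota}$. Note that $r\le\tau\le d$. Each procedure is aborted if it exceeds its budget.

### C.1 Proof of Lemma 2

Apply (F5) to $\mathrm{conv}(\pm\mathcal X)$, and scale $S$ so that the second factor equals $c\sqrt\tau$. By (F3), $\mathcal X$ splits into at most $e^\tau$ cells within which $|S^{-1}(x-x')|\le1$. Put $G=(I+S^{-2})^{-1/2}$. Within a cell, $|G^{-1}(x-x')|^2\le4+1$. Since $G^2\preceq S^2$, Jensen's inequality gives $\mathbb E\|Gg\|_{\mathcal X}\le\mathbb E\|Sg\|_{\mathcal X}\le Cd\log d/\sqrt\tau$. ∎

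### C.2 Proof of Lemma 3

Let $G$ and $H$ be the matrices given by Lemma 2 for $\mathcal X$ and $\mathcal Z$. Define
$$M=\begin{pmatrix}0&G\Theta^*H\\H\Theta^{*\top}G&0\end{pmatrix},\qquad\|(a,b)\|_\star=\max\{\|Ga\|_{\mathcal X},\ \|Hb\|_{\mathcal Z},\ |(a,b)|\}.$$
Then $M$ is symmetric, has rank at most $2r$, and satisfies $\|M\|\le4d$. Also $\mathbb E\|g\|_\star\le Cd\log d/\sqrt\tau$.

We grow a subspace $F$, starting from $\{0\}$. Let $P$ denote the projector onto $F^\perp$. The goal is $\|PMP\|\le\epsilon$ with $\dim F=\tilde O(r)$.

**A trial.** Set $h=1/\iota$, $J=\iota^3$, $\alpha=\iota^{-4}$ and $\rho=\iota^7d/\sqrt\tau$. Draw $j$ uniformly from $\{1,\dots,\iota\}$ and put
$$A=\frac{(1+h)^j}{\epsilon}PMP,\qquad\mathcal C=\{w\in F^\perp:\|w\|_\star\le\rho\}.$$
Start from $\xi_0=\iota^5Pg_0$, where $g_0$ is standard Gaussian. For $t=0,\dots,J$:

- Let $w_t$ be the point of $\mathcal C$ nearest to $\xi_t$ in Euclidean distance, and put $p_t=\xi_t-w_t$.
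- Use Lemma 1(b) to observe $\xi_{t+1}=Aw_t+g_{t+1}$, where $g_{t+1}\in F^\perp$ is $1$-sub-Gaussian.

Finally, add $p_0,\dots,p_J$ to $F$. Each step costs $O(d\rho^2/\epsilon^2)$ pulls, so a trial costs $\tilde O(d^3/\tau\epsilon^2)$.

**The potential.** Let $D=PMP/\epsilon$ and $\Phi=\log\det(I+D^2)$. Initially $0\le\Phi\le r\iota$. Adding a unit vector $v\in F^\perp$ to $F$ replaces $D$ by $QDQ$, where $Q=I-vv^\top$. Since $(QDQ)^2\preceq QD^2Q$, the cofactor formula gives
$$\det(I+(QDQ)^2)\le\det(I+QD^2Q)=\det(I+D^2)\cdot v^\top(I+D^2)^{-1}v. \tag{3}$$
So $\Phi$ never increases.

We claim that if $\|PMP\|>\epsilon$, a trial lowers $\Phi$ by $c\alpha^2$ with probability at least $c/\iota$.

*Step 1: a good gain.* Let $N(j)$ count the eigenvalues of $PMP$ with modulus above $\epsilon(1+h)^{-j}$. Since $N(0)\ge1$ and $N(\iota)\le2r<2^\iota$, some $j$ has $N(j)\le2N(j-1)$. Condition on drawing it.

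Let $\Pi_1$ and $\Pi_2$ be the spectral projectors of $A$ for moduli above $1$ and above $1+h$. Their ranks satisfy $1\le N_2\le N_1\le2N_2$. With constant probability,
$$|\Pi_2g_0|^2\ge N_2/4\qquad\text{and}\qquad|\Pi_1g_0|^2\le16N_2 .$$
We work on this event.

*Step 2: separating the small eigenvalues.* Put $\Pi_0=P-\Pi_1$, and define
$$n_0=\Pi_0\xi_0,\qquad n_{t+1}=An_t+\Pi_0g_{t+1},\qquad s_t=\xi_t-n_t .$$
Then $s_0=\iota^5\Pi_1g_0$ and $s_{t+1}=A(s_t-p_t)+\Pi_1g_{t+1}$.

Since $\|A\Pi_0\|\le1$, each $n_t$ is $2\iota^5$-sub-Gaussian given $j$. By (F2) and (F1), with high probability, all $t\le J$ satisfy
$$n_t\in\mathcal C,\qquad|\Pi_1g_{t+1}|\le C\sqrt{N_1\iota}\le\alpha|\Pi_2s_0| .$$
The nearest-point property gives $\langle p_t,n_t-w_t\rangle\le0$. As $w_t-n_t=s_t-p_t$, this says
$$\langle p_t,s_t\rangle\ge|p_t|^2. \tag{4}$$

*Step 3: growth.* Suppose $|p_u|\le\alpha|s_u|$ for all $u<t$, where $t\le J$. We show by induction that
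$$|\Pi_2s_t|\ge(1+h/2)^t|\Pi_2s_0|,\qquad\frac{|\Pi_2s_t|}{|s_t|}\ge\frac{(1-34\alpha)^t}{8}\ge\frac1{16}.$$
This holds at $t=0$. For the inductive step, write $s_{u+1}=Ay_u$, where $y_u=s_u-p_u+A^+\Pi_1g_{u+1}$ and $A^+$ is the pseudoinverse. Then
$$|y_u-s_u|\le2\alpha|s_u|\le32\alpha|\Pi_2s_u| .$$
Passing from $s_u$ to $y_u$ therefore multiplies the length of the $\Pi_2$ component by at least $1-32\alpha$. It multiplies the ratio by at least $1-34\alpha$. Applying $A$ stretches the $\Pi_2$ component by at least $1+h$ and its complement by at most $1+h$, so it does not lower the ratio. This completes the induction.

*Step 4: progress.* If $|p_t|\le\alpha|s_t|$ held for all $t\le J$, we would have
$$(1+h/2)^J\le|s_J|\le2|w_J-n_J|\le4\rho,$$
which is false. So there is a first $t\le J$ with $|p_t|>\alpha|s_t|$. Let $v=p_t/|p_t|$. By (4), $\langle v,s_t\rangle\ge\alpha|s_t|$.

By Step 3, $s_t=Ay$ with $|y|\le16|s_t|$; for $t=0$ take $y=A^+s_0$. Hence $s_t=Dy'$ with $|y'|\le48|s_t|$. Testing multiples of $y'$ gives
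$$v^\top(I+D^2)^{-1}v=\min_y\big\{|v-Dy|^2+|y|^2\big\}\le1-\frac{\langle v,s_t\rangle^2}{|s_t|^2+|y'|^2}\le1-c\alpha^2 .$$
Together with (3), this proves the claim.

**Conclusion.** At most $Cr\iota^9$ trials can lower $\Phi$ by $c\alpha^2$. By a Chernoff bound, after $r\iota^{11}$ trials we have $\|PMP\|\le\epsilon$ with high probability. The total cost is $\tilde O(rd^3/\tau\epsilon^2)=\tilde O(d^2\tau/\epsilon^2)$, and $\dim F=\tilde O(r)$.

Split the cells of Lemma 2 so that $(I-P)(G^{-1}x,0)$ varies by at most $\epsilon/d$ within each cell. Do the same for $(I-P)(0,H^{-1}z)$. This multiplies the number of cells by at most $(Cd/\epsilon)^{\dim F}=e^{\tilde O(r)}$.

For $x,x'$ in one cell and $z,z'$ in one cell, put $a=(G^{-1}(x-x'),0)$ and $b=(0,H^{-1}(z-z'))$. Then
$$|(x-x')^\top\Theta^*(z-z')|=|a^\top Mb|\le9\epsilon+2\cdot4d\cdot3\cdot\frac\epsilon d=33\epsilon .\qquad∎$$

### C.3 Proof of Lemma 4

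Let $z_1,\dots,z_p$ be the list of $\nu_0$, repeated so that $d\le p\le Cd$. Let $Z$ have rows $\sqrt{4d/p}\,z_i^\top$, so that $Z^\top Z=I$. It suffices to estimate $\theta_x=Z\Theta^{*\top}x$. These vectors have norm at most $4d$ and lie in a fixed subspace $W$ of dimension at most $r$.

**A sketch.** Put each index in a set $\mathcal I$ independently with probability $\varrho=\tau/d$, and let $\mathcal Se=\varrho^{-1/2}e_{\mathcal I}$. With high probability $|\mathcal I|\le C\iota\tau$. Let $q=\lceil16\tau\iota\rceil$, and let $\mathrm{tail}(e)$ be the distance from $e$ to the $q$-sparse vectors.

Fix $e$ with $\mathrm{tail}(e)>0$. Clip its entries at its $q$-th largest modulus to get $\bar e$. Then $|\bar e|\ge\mathrm{tail}(e)$, $|\mathcal Se|\ge|\mathcal S\bar e|$, and $\bar e_i^2\le|\bar e|^2/q$. By Chernoff's bound, $|\mathcal S\bar e|^2\ge|\bar e|^2/2$ except with probability $e^{-q\varrho/8}\le e^{-2r\iota}$.

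Take a union bound over a net of the unit sphere of $W$ with mesh $\epsilon/(d^2\iota)$, and use $\|\mathcal S\|\le\sqrt d$. With high probability,
$$\mathrm{tail}(e)\le\sqrt2\,|\mathcal Se|+24\epsilon\qquad\text{for all }e\in W\text{ with }|e|\le8d^{3/2}\iota. \tag{5}$$

**Measurements.** We use Lemma 1(b) in three ways.

1. Observe $\Theta^*z_i$ for each $i\in\mathcal I$. With $\tilde O(d^2/\sigma^2)$ pulls in total, this gives for every $x$ an estimate $y_x$ of $\mathcal S\theta_x$ with $\sigma$-sub-Gaussian error. Choose $\sigma^{-2}=\tilde O(\tau/\epsilon^2)$ large enough. By (F1) and a union bound, $|y_x-\mathcal S\theta_x|\le\epsilon$ for all $x\in\mathcal N$ with high probability.
2. Observe $\Theta^*z_i$ for all $i\le p$, at the same order of cost. This gives estimates $\tilde\theta_x$ of $\theta_x$ with $\sigma$-sub-Gaussian error. There are $e^{\tilde O(\tau)}$ sets of at most $2q$ coordinates. So with high probability, $\tilde\theta_x-\theta_x$ has norm at most $\epsilon$ on each such set, for all $x\in\mathcal N$.
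3. A *query* of $x$ returns $\theta_x$ with $\epsilon/(\iota\sqrt d)$-sub-Gaussian error and costs $\tilde O(d^2/\epsilon^2)$ pulls. We make at most $r\iota$ queries. Let the columns of $E$ be their errors. By (F1), $\|E\|\le\epsilon$ and $\|\mathcal SE\|\le\epsilon$ with high probability.

**Choosing the queries.** Let $\hat\theta_1,\hat\theta_2,\dots$ be the answers to the queries $x_1,x_2,\dots$ made so far. Query any $x\in\mathcal N$ with
$$\min_{|a|\le1}\Big|y_x-\mathcal S\sum_ja_j\hat\theta_j\Big|>3\epsilon,$$
and stop when there is none.

Put $v_k=\mathcal S\theta_{x_k}$. Then $v_k$ is farther than $\epsilon$ from every $\sum_{j<k}a_jv_j$ with $|a|\le1$. Therefore
$$v_k^\top\Big(\epsilon^2I+\sum_{j<k}v_jv_j^\top\Big)^{-1}v_k=\min_a\Big\{|a|^2+\epsilon^{-2}\Big|v_k-\sum_{j<k}a_jv_j\Big|^2\Big\}\ge1 .$$
So each query at least doubles $\det(I+\epsilon^{-2}\sum v_jv_j^\top)$. The $v_j$ span at most $r$ dimensions, so $2^k\le(1+16kd^3/\epsilon^2)^r$. Hence the process stops after fewer than $r\iota$ queries.

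**Decoding.** For each $x\in\mathcal N$, take a minimizing $a$ at termination and set $\omega_x=\sum a_j\hat\theta_j$. The vector $e=\theta_x-\sum a_j\theta_{x_j}$ lies in $W$, has norm at most $8d^{3/2}\iota$, and satisfies $|\mathcal Se|\le5\epsilon$. By (5) and $\|E\|\le\epsilon$, the vector $\theta_x-\omega_x$ is within $33\epsilon$ of a $q$-sparse vector $b^*$.

Choose any $q$-sparse $b$ such that $\tilde\theta_x-\omega_x-b$ has norm at most $34\epsilon$ on every set of at most $2q$ coordinates. The vector $b^*$ qualifies. Restricting to the union of the two supports gives $|b-b^*|\le68\epsilon$. Thus $|\omega_x+b-\theta_x|\le101\epsilon$. ∎

### C.4 Completing the proof

Run Lemma 3 and choose one representative in each cell. Apply Lemma 4 to the left representatives, and its transpose to the right ones. If $x'$ and $z'$ represent $x$ and $z$, then
$$x^\top\Theta^*z=x'^\top\Theta^*z+x^\top\Theta^*z'-x'^\top\Theta^*z'+(x-x')^\top\Theta^*(z-z').$$
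The first three terms are known within $C\epsilon$, and the last is at most $33\epsilon$ in modulus. So we have a function uniformly within $C\epsilon$ of the mean reward. Let $\hat\Theta$ be its best uniform bilinear approximation. Then $\|\hat\Theta-\Theta^*\|_\infty\le2C\epsilon$, and rescaling $\epsilon$ finishes the proof. ∎

## D Proof of Lemma 5

With probability at least $1-\delta/2$, every call to Theorem 2 succeeds. By (1), $|\gamma(\hat\Theta)-\gamma|\le\epsilon$. So the loop has stopped by the first time $\epsilon\le\gamma/9$, which bounds the number of pulls.

Shortening both designs loses a factor of at most $4$ in $\sigma_r$. At stopping, therefore, $\hat\gamma\ge\gamma(\hat\Theta)/4\ge2\epsilon$ and $\gamma\le4\hat\gamma+\epsilon\le5\hat\gamma$. Also $8\epsilon\le\gamma(\hat\Theta)\le B+\epsilon$, so $B\le\hat B\le B+2\epsilon\le2B$.

By (1), $\|K-\hat K\|_F\le\epsilon\le\hat\gamma/2$. Thus $\|K^{-1}\|\le2/\hat\gamma$, and
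$$\|\hat K^{-1}-K^{-1}\|_F\le\|\hat K^{-1}\|\,\|K-\hat K\|_F\,\|K^{-1}\|\le1/\hat\gamma .$$

Finally, write $\Theta^*=W_1W_2^\top$ with $r$ columns in each factor. Then $K=(P_r^\top\Sigma_\mu^{1/2}W_1)(W_2^\top\Sigma_\nu^{1/2}Q_r)$, and both square factors are invertible. Substituting gives $UK^{-1}V^\top=\Theta^*$. ∎

## E Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** View matrices as vectors and work in the space $\mathcal W=\mathrm{span}(\mathcal A)+\mathcal T^\perp$. Let $\Pi$ project onto $\mathcal T^\perp$, and put $H_\pi=\Sigma_\pi+\Pi/k$. This is positive definite on $\mathcal W$ when $\pi$ has full support.

Let $\pi^*$ maximize $\log\det H_\pi$, and write $H=H_{\pi^*}$. Let $\Sigma_\perp$ be the block of $\Sigma_{\pi^*}$ on $\mathcal T^\perp$. The corresponding block of $H^{-1}$ dominates $(\Sigma_\perp+I/k)^{-1}$. First-order optimality then gives, for all $A\in\mathcal A$,
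$$A^\top H^{-1}A\le\mathrm{tr}(H^{-1}\Sigma_{\pi^*})=\dim\mathcal W-\tfrac1k\mathrm{tr}(H^{-1}\Pi)\le k+\mathrm{tr}\big(\Sigma_\perp(\Sigma_\perp+I/k)^{-1}\big)\le2k .$$
The last step uses $\mathrm{tr}\,\Sigma_\perp\le1$.

Let $\pi$ be a shortening of $\pi^*$, so that $H_\pi\succeq H/4$. Set $w=H_\pi^{-1}A$, $c_A=\langle w,\cdot\rangle$ and $R_A=\Pi w/k$. The claimed decomposition is the identity $A=H_\pi w$. Moreover,
$$\mathbb E_\pi c_A^2+k\|R_A\|_F^2=w^\top H_\pi w\le8k .\qquad∎$$

**Proof of Lemma 7.** There are at most $T$ phases and $(24dT)^{2d}$ pairs. So each union bound below costs a factor $C\sqrt L$ in the sub-Gaussian deviation.

Fix $A$ and write $R=R_A$. By Lemma 6,
$$\hat f(A)-\langle A,\Theta^*\rangle=\mathbb E_\pi[c_A\bar\eta]+\langle R,\ \tilde U\hat K^{-1}\tilde V^\top-UK^{-1}V^\top\rangle,$$
where $\bar\eta$ denotes the averaged noise. The first term is $\sqrt{16dr/n_\ell}$-sub-Gaussian, so it is at most $C\sqrt{drL/n_\ell}$ in modulus.

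Since $R\perp\mathcal T$, we have $\hat U^\top R=0$ and $R\hat V=0$. Since $\hat K$ is diagonal, the second term equals
$$\big\langle(U-\hat U)^\top R(V-\hat V),\ \hat K^{-1}-K^{-1}\big\rangle+\big\langle R(V-\hat V)\hat K^{-1},\ \tilde U-U\big\rangle+\big\langle R^\top(\tilde U-\hat U)\hat K^{-1},\ \tilde V-V\big\rangle .$$

Let $\sigma=\sqrt{4d/m_\ell}$. By (F1), all four survey errors have operator norm at most $C\sigma\sqrt L$. By Lemma 5, the first inner product is then at most $C\sigma^2L/\hat\gamma$ in modulus.

In each of the other two, the left factor has Frobenius norm at most $C\sigma\sqrt L/\hat\gamma$. It is determined before the right factor is measured, and the right factor is $\sigma$-sub-Gaussian. So each is also at most $C\sigma^2L/\hat\gamma$ in modulus.

This proves the first inequality. The second follows from the choice of $n_\ell$ and $m_\ell$ when $C_0$ is large. ∎

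## F Proof of Theorem 3

Work on the events of Lemmas 5 and 7. Each pull costs at most $2B$, so stage 1 contributes the additive term. Restricting to the net costs at most $1/T$ per round.

By Lemma 7, the best pair of the net is never eliminated, and every pair in $\mathcal A_\ell$ is within $8\epsilon_\ell$ of it. Relative to that pair, phase $\ell$ has regret at most
$$8\epsilon_\ell n_\ell+8Bm_\ell+O(Bd^2)=O(\Gamma/\epsilon_\ell).$$

Let $\ell$ be the last phase started. If $\ell\ge2$, then $n_{\ell-1}\le T$, so $1/\epsilon_\ell\le2\sqrt{T/\Gamma}$. The geometric sum is then $O(\sqrt{\Gamma T})$. If $\ell=1$, the regret is $O(\min\{BT,\Gamma/B\})=O(\sqrt{\Gamma T})$. Finally, Lemma 5 gives $\Gamma\le Cd^2(r+\kappa)\log(dT/\delta)$. ∎

## G Proofs of Theorem 4 and Corollary 1

**The code.** Let $p=d-r-1\ge d/3$, and let $\phi$ be the standard Gaussian law on $\mathbb R^p$. Let $\mathcal V$ be the class of sets $\{q_1>0\}\cap\{q_2>0\}$, where $q_1,q_2$ are polynomials of degree at most two. Its VC dimension is $O(p^2)$.

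Put $N=\lceil e^{p/64}\rceil$. By (F4), for large $d$ there are nonzero points $w_1,\dots,w_N$ in general position whose empirical law $\hat\phi$ satisfies
$$\sup_{E\in\mathcal V}|\hat\phi(E)-\phi(E)|\le e^{-p/200}. \tag{6}$$
Write $\bar w_j=w_j/|w_j|$.

**The instances.** The left arms are $e_1,\dots,e_r$. The right arms lie in $\mathbb R^r\times\mathbb R\times\mathbb R^p$. They are $(e_k,0,0)$ for $k\le r$, and the *code arms* $(0,1,\bar w_j)$ for $j\le N$.

Let $O$ be $\sqrt{r/32}$ times the orthogonal $r\times r$ cosine transform matrix, so that $|O_{ik}|\le1/4$. Row $i$ of $\Theta^*$ is
$$\big(O_i,\ \tfrac12,\ \Delta\theta_i\big),\qquad\theta_i\in\mathbb R^p,\qquad\Delta=\tfrac1{100}\sqrt{pr/T}.$$
The rank is $r$. Uniform weights on the left arms and on the first $r$ right arms give $\gamma\ge\sigma_r(O)/r\ge1/(6\sqrt r)$. If all $|\theta_i|<2\sqrt p$, then $B\le1$, because $T\ge d^2r$.

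Let $S=\sum_t\langle\theta_{i_t},\bar w_{j_t}\rangle$, summed over the rounds in which a code arm is pulled. The learner's total mean reward is at most $T/2+\Delta S$. Define $\mathcal E=\{S<T\sqrt p/4\}$.

**The reference law.** Under $\mathbb P_0$, the $\theta_i$ are independent with law $\phi$. A union bound over all $\langle\theta_i,\bar w_j\rangle$ gives
$$\mathbb P_0(\mathcal E)\ge1-rNe^{-p/32}\ge0.99 .$$

Fix a row $i$ that is pulled at most $T/r$ times in expectation under $\mathbb P_0$. Let $Y$ consist of the other rows, the learner's random seed and the transcript. Let $\Lambda(\theta,Y)$ be the density of the law of $Y$ given $\theta_i=\theta$, with respect to the law of $Y$ under $\mathbb P_0$.

For fixed $Y$, the function $\log\Lambda$ is quadratic in $\theta$. The posterior of $\theta_i$ is Gaussian with precision $I+\Delta^2\sum\bar w_{j_t}\bar w_{j_t}^\top$, summed over the code pulls in row $i$. The mutual information between $\theta_i$ and $Y$ is therefore
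$$\mathbb E_0\log\Lambda(\theta_i,Y)=\tfrac12\mathbb E_0\log\det\Big(I+\Delta^2\sum\bar w_{j_t}\bar w_{j_t}^\top\Big)\le\frac{\Delta^2T}{2r}=\frac p{20000}.$$
The negative part of $\log\Lambda$ has mean at most $1$, because $u\log(1/u)\le1$. Put $\Lambda_0=e^{p/400}$. For large $d$, Markov's inequality gives $\mathbb P_0(\Lambda>\Lambda_0)\le0.03$.

**Planting a codeword.** Under $\mathbb P_1$, draw $\theta_i$ from $\hat\phi$ and the other rows as before. For fixed $Y$, the sum $S$ is affine in $\theta_i$. So for each $u>0$, the set
$$E_{u,Y}=\{\theta:\ \Lambda(\theta,Y)>u\text{ and }\mathcal E\text{ holds}\}$$
belongs to $\mathcal V$. By the layer-cake formula and (6),
$$\begin{aligned}\mathbb P_1(\mathcal E)&=\mathbb E_0\int_0^\infty\hat\phi(E_{u,Y})\,du\\&\ge\mathbb E_0\int_0^{\Lambda_0}\phi(E_{u,Y})\,du-\Lambda_0e^{-p/200}\\&\ge\mathbb P_0(\mathcal E,\ \Lambda\le\Lambda_0)-e^{-p/400}\ \ge\ 0.95 .\end{aligned}$$

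The shell $\{\sqrt p/2<|\theta|<2\sqrt p\}$ also belongs to $\mathcal V$. So under $\mathbb P_1$, all of $\theta_1,\dots,\theta_r$ lie in it with probability at least $0.98$. In that case the instance is admissible. Moreover $\theta_i=w_j$ for some $j$, and the corresponding code arm has mean reward $\frac12+\Delta|\theta_i|\ge\frac12+\Delta\sqrt p/2$ in row $i$. If $\mathcal E$ also holds, then
$$\mathrm{Regret}_T\ge\frac{\Delta T\sqrt p}4=\frac{p\sqrt{rT}}{400}\ge\frac{d\sqrt{rT}}{1200}.$$
Both events hold together with probability at least $0.93$. Averaging yields a fixed admissible $\Theta^*$, which proves Theorem 4. Extra left arms of zero reward do not affect the argument: their pulls are omitted from $S$. ∎

**Proof of Corollary 1.** The instances of Theorem 4 belong to the class, which gives the lower bound. For the upper bound, apply Theorem 3 with $\delta=1/T$. In the class, $\kappa\le ar$, and the additive term is $\tilde O(d^{5/2}r^{5/2})$. This is $\tilde O(d\sqrt{rT})$ when $T\ge d^3r^4$. ∎
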